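# Learning networks under any ratio of prior and data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno (2010) approximated the log-marginal likelihood of a Bayesian network by two entropy terms and a penalty built from ratios of counts to hyperparameters. The remainder of that approximation is not uniformly bounded. This paper gives a corrected penalty whose relative error is at most 1/40 for every structure, Dirichlet prior and dataset. With $M$ terms of the same form, the best uniform relative error is $\exp(-\Theta(\sqrt M))$. The formula is then applied to the equivalent sample size (ESS) of BDeu. The exact penalty always decreases as the ESS grows. Nevertheless, the decision on one arc can reverse a number of times linear in the table size, and no more. Moreover, with $O(\log T)$ auxiliary binary variables, the learned network can pass through any $T$ prescribed structures at any $T$ prescribed ratios of ESS to sample size.

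## 1 INTRODUCTION

Bayesian network structures are commonly learned by maximizing the marginal likelihood (ML) under a Dirichlet prior (Buntine, 1991; Heckerman *et al.*, 1995). The usual default, BDeu, has one free parameter, the equivalent sample size (ESS). Its value strongly affects the maximum a posteriori (MAP) structure.

Steck and Jaakkola (2002) analyzed the limit of small ESS, and Steck (2008) treated an ESS much larger than the sample size. Silander, Kontkanen, and Myllymäki (2007) explored intermediate values experimentally. The number of arcs usually rose with the ESS, although they reported one dataset on which it fell from 15 to 14.

Ueno (2010, Theorem 1) proposed one formula for all cases in which the ESS plus the sample size is large. It writes the log-ML as a difference of entropies, minus a penalty depending on the ratios of counts to hyperparameters, plus $O(1)$. From this he argued that the number of arcs is monotone in the ESS. Ueno (2011) noted that the formula needs hyperparameters of at least 1, and gave a separate approximation for smaller ones. Suzuki (2017) obtained an expansion of BDeu that is uniform in the counts, with a remainder depending on the ESS and the table sizes. Correia, Cussens, and de Campos (2020) proved one-sided finite-sample bounds for use in pruning.

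None of these results determines the penalty uniformly in the prior, the data and the network. Applying Stirling's formula to each gamma function does not directly do so, because the penalty is a difference of terms that can nearly cancel.

First, this paper proves a version of Ueno's theorem with no assumption on the sizes of the hyperparameters or counts (Theorem 1). Its error is at most 1/40 of the penalty itself, and at most 1/18 per nonempty cell. Both constants can be made arbitrarily small by adding terms, and we determine the optimal rate for the relative error (Theorem 2).

Second, this paper determines how far BDeu can depart from monotonicity. An arc between binary variables with $q$ configurations of the other parents can be reversed in preference $\Theta(q)$ times (Theorem 3). Whole MAP structures can follow an arbitrary sequence (Theorem 4).

## 2 LEARNING BAYESIAN NETWORKS

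Consider variables $x_1,\dots,x_N$, where $x_i$ has $r_i\ge2$ states. A structure $g$ is a directed acyclic graph in which $x_i$ has a parent set $\Pi_i$ with $q_i$ joint states. A complete dataset $\mathbf X$ has $n\ge1$ records, of which $n_{ijk}$ have $\Pi_i=j$ and $x_i=k$. We call $(i,j,k)$ a *cell* and $(i,j)$ a *row*. The number of cells with $n_{ijk}>0$ is denoted by $\nu$.

Given hyperparameters $\alpha_{ijk}>0$, put $\alpha_{ij}=\sum_k\alpha_{ijk}$ and $n_{ij}=\sum_kn_{ijk}$. The ML is

$$p(\mathbf X\mid g)=\prod_{i,j}\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+n_{ij})}\prod_k\frac{\Gamma(\alpha_{ijk}+n_{ijk})}{\Gamma(\alpha_{ijk})}.\tag{1}$$

A MAP structure is a maximizer of (1). BDeu with ESS $\alpha$ uses $\alpha_{ijk}=\alpha/(r_iq_i)$. Two structures are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalent structures have equal BDeu scores (Heckerman *et al.*, 1995).

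All logarithms are natural. With $\hat\theta_{ijk}=(\alpha_{ijk}+n_{ijk})/(\alpha_{ij}+n_{ij})$, Ueno's entropies are

$$\mathcal H(g,\alpha)=-\sum_{i,j,k}\alpha_{ijk}\log\frac{\alpha_{ijk}}{\alpha_{ij}},\qquad \mathcal H(g,\alpha,\mathbf X)=-\sum_{i,j,k}(\alpha_{ijk}+n_{ijk})\log\hat\theta_{ijk}.$$

We define the *exact penalty* $P$ by

$$\log p(\mathbf X\mid g)=\mathcal H(g,\alpha)-\mathcal H(g,\alpha,\mathbf X)-P.\tag{2}$$

In this notation, Theorem 1 of Ueno (2010) asserts that $P=U+O(1)$ for large $\alpha+n$, where

$$U=\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\Big(1+\frac{n_{ijk}}{\alpha_{ijk}}\Big).$$

## 3 UNIFORM ANALYSES OF THE LOG-ML SCORE

This section treats arbitrary hyperparameters. For a shift $c\ge0$, define the ratio term

$$\Lambda_c=\sum_{i,j}\Big[\sum_k\log\Big(1+\frac{n_{ijk}}{\alpha_{ijk}+c}\Big)-\log\Big(1+\frac{n_{ij}}{\alpha_{ij}+c}\Big)\Big].$$

**Theorem 1** *For every structure, all positive hyperparameters and every dataset,*

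$$\log p(\mathbf X\mid g)=\mathcal H(g,\alpha)-\mathcal H(g,\alpha,\mathbf X)-\Big(\Lambda_0-\tfrac12\Lambda_{1/6}\Big)-R,\tag{3}$$

*where*

$$|R|\le\min\Big(\frac P{40},\ \frac{\nu}{18}\Big).\tag{4}$$

*If every $\alpha_{ijk}\ge1/9$, then also*

$$0\le R\le\frac1{144}\sum_{i,j,k}\Big(\frac1{\alpha_{ijk}^2}-\frac1{(\alpha_{ijk}+n_{ijk})^2}\Big).\tag{5}$$

The shift $1/6$ comes from Gosper's (1978) approximation of the factorial. The relative bound comes from pairing cell terms with row terms, one record at a time.

**Proof 1** *Step 1: a comparison principle.* For continuous $\varphi$ on $(0,\infty)$, put $\nabla\varphi(x)=\varphi(x)-\varphi(x+1)$ and

$$\mathcal P[\varphi]=\sum_{i,j}\Big[\sum_k\int_{\alpha_{ijk}}^{\alpha_{ijk}+n_{ijk}}\varphi-\int_{\alpha_{ij}}^{\alpha_{ij}+n_{ij}}\varphi\Big].$$

Let $\psi=\Gamma'/\Gamma$. Integration gives $\mathcal P[\psi]=\log p(\mathbf X\mid g)$, $\mathcal P[\log]=\mathcal H(g,\alpha)-\mathcal H(g,\alpha,\mathbf X)$ and $\mathcal P[1/(x+c)]=\Lambda_c$. Hence $P=\mathcal P[f]$, where $f(x)=\log x-\psi(x)$. We write

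$$u(x)=\nabla f(x)=\frac1x-\log\Big(1+\frac1x\Big)=\int_0^1\frac{t\,dt}{x(x+t)}\ge\frac1{2x(x+1)}.\tag{6}$$

List the records of a row in any order. Suppose a record has $t$ predecessors in its cell and $t'\ge t$ in its row, and put $a=\alpha_{ijk}+t<b=\alpha_{ij}+t'$. Its contribution to $\mathcal P[\varphi]$ is

$$\int_a^{a+1}\varphi-\int_b^{b+1}\varphi=\int_a^b\nabla\varphi.\tag{7}$$

Thus $\mathcal P[\varphi]\ge0$ whenever $\nabla\varphi\ge0$ on $[\min\alpha_{ijk},\infty)$. In particular,

$$|\nabla\varphi|\le\varepsilon u\ \Longrightarrow\ |\mathcal P[\varphi]|\le\varepsilon P.\tag{8}$$

There are at most $\nu$ nonempty rows, so we also have

$$|\mathcal P[\varphi]|\le2\nu\sup_{a>0,\ m\in\mathbb N}\Big|\int_a^{a+m}\varphi\Big|.\tag{9}$$

*Step 2: the relative bound.* We have $R=\mathcal P[E]$ for $E(x)=f(x)-1/x+3/(6x+1)$. Put

$$v(x)=\nabla E(x)=\frac1{x+1}-\log\Big(1+\frac1x\Big)+\frac{18}{(6x+1)(6x+7)}.$$

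With $\tau(x)=216x^2+192x-49$, differentiation gives

$$-v'(x)=\frac{\tau(x)}{x(x+1)^2(6x+1)^2(6x+7)^2},\qquad -u'(x)=\frac1{x^2(x+1)}.\tag{10}$$

Therefore $v'/u'=x\tau/W$, where

$$W=(x+1)(6x+1)^2(6x+7)^2=1296x^5+4752x^4+6264x^3+3480x^2+721x+49.$$

On one side, $W+40x\tau\ge11160x^2-1239x+49$. On the other side, the inequalities $1296x^4\ge1536x-768$ and $x(x-\frac23)^2\ge0$ give

$$\frac{W-40x\tau}{x}\ge1296x^4+4752x^3-2376x^2-4200x+2681\ge3960x^2-4776x+1913.$$

Both quadratics have negative discriminant, so $|v'|\le-u'/40$. Since $u$ and $v$ vanish at infinity, $|v|\le u/40$. By (8), $|R|\le P/40$.

*Step 3: the additive bounds.* Put

$$\eta(x)=\int_x^{x+1}E=x\log\Big(1+\frac1x\Big)-1+\frac12\log\frac{6x+7}{6x+1},$$

so that $\eta'=-v$ and $\eta(\infty)=0$. The polynomial $\tau$ has one positive root, which exceeds $1/9$. By (10), $v$ increases up to that root and then decreases to 0. Since $v(1/9)=0.00611\ldots>0$, both $v$ and $\eta$ are positive on $[1/9,\infty)$.

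Next, $\tau\le216x(x+1)$. Hölder's inequality and $49/1296>2^{-5}$ give $(x+1)(x+\frac16)^2(x+\frac76)^2\ge(x+\frac12)^5$. Thus $-v'\le\frac16(x+\frac12)^{-5}$. Integrating twice and using the convexity of $y^{-3}$, we obtain

$$\eta(x)\le\frac1{72(x+\frac12)^3}\le\int_x^{x+1}\frac{dy}{72y^3}=\frac1{144}\Big(\frac1{x^2}-\frac1{(x+1)^2}\Big).\tag{11}$$

If all $\alpha_{ijk}\ge1/9$, then $R\ge0$ by (7). The row integrals in $\mathcal P[E]$ are nonnegative, and (11) telescopes in each cell. This proves (5).

On $(0,1/9]$ the function $\eta$ is concave, with $\eta(0+)=\frac12\log7-1=-0.02704\ldots$ and $\eta(1/9)=0.01887\ldots$. Beyond $1/9$ it decreases to 0. Hence, for all $x>0$,

$$-\tfrac1{36}<\eta(x)\le\eta(\tfrac19)+\tfrac19v(\tfrac19)<\tfrac1{48}.$$

In $\int_a^{a+m}E=\eta(a)+\sum_{t=1}^{m-1}\eta(a+t)$, the last sum lies in $[0,1/144]$ by (11). The integral is therefore at most $1/36$ in absolute value, and (9) gives $|R|\le\nu/18$. □

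Theorem 1 shows when the earlier penalty $U$ is accurate.

**Corollary 1** *Fix $g$ and $a_0>0$. Uniformly over all datasets and all $\alpha_{ijk}\ge a_0$,*

$$P=U+\sum_{i,j,k}\frac1{2r_i}\log\frac{\hat\theta_{ijk}}{\alpha_{ijk}/\alpha_{ij}}+O(1).$$

*For BDeu in this range, $P-U$ stays bounded if and only if all $\hat\theta_{ijk}$ stay bounded away from zero.*

**Proof 2** Here $\Lambda_0-\Lambda_{1/6}$ is bounded, so $P=\frac12\Lambda_0+O(1)$. The displayed sum equals $\frac12\Lambda_0-U$. For BDeu each of its terms is bounded above, so the sum is bounded exactly when every term is. □

The shift cannot be avoided. For one binary variable, hyperparameters $(1,1)$ and counts $(m,m)$ give $P=\frac12\log m+O(1)$. Hyperparameters $(1/m,1/m)$ and counts $(1,1)$ have the same ratios, but give $P=\log m+O(1)$. Thus no function of the unshifted ratios $n_{ijk}/\alpha_{ijk}$ has bounded error. These cases correspond to the two regimes of Ueno (2011), and (3) covers both.

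Further shifts give any desired accuracy.

**Theorem 2** *There are absolute constants $C_1,C_2,C_3>0$ such that the following hold for every $M\ge4$.*

*(a) There are reals $w_1,\dots,w_M$ and shifts $c_1,\dots,c_M\ge0$, depending only on $M$, such that for all structures, hyperparameters and datasets,*

$$\Big|P-\sum_{l=1}^Mw_l\Lambda_{c_l}\Big|\le C_1e^{-C_2\sqrt M}\min(P,\nu).$$

*(b) If any such $M$-term formula always has error at most $\varepsilon P$, then $\varepsilon\ge e^{-C_3\sqrt M}$.*

The proof adapts the geometrically spaced nodes of Newman (1964), who found this rate for the rational approximation of $|x|$.

**Proof 3** Throughout, $C$ and $c$ denote positive absolute constants.

(a) In the closed right half-plane, $f(x)=1/x+O(|\log|x||)$ near 0 and $f(x)=1/(2x)+O(|x|^{-2})$ near infinity. Hence $G(x)=(x+1)(f(x)-1/x)+\frac12$ satisfies $|G(x)|\le C|x|^{-1/2}$ there.

For an integer $h\ge1$, take the $2h^2$ points $a_l=e^{(l-1/2)/h}$, $-h^2<l\le h^2$. Put $B(x)=\prod_l(x-a_l)/(x+a_l)$. Cauchy matrices are invertible, so some real combination $G_h$ of the functions $1/(x+a_l)$ agrees with $G$ at all $a_l$. Cauchy's formula for $(G-G_h)/B$ gives, for $\operatorname{Re}x>0$,

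$$G(x)-G_h(x)=\frac{B(x)}{2\pi}\int_{-\infty}^\infty\frac{G(\mathrm it)}{B(\mathrm it)(x-\mathrm it)}\,dt.$$

The term $G_h/B$ contributes nothing, since it has no pole in the closed left half-plane and vanishes at infinity. As $|B(\mathrm it)|=1$, we obtain $|G-G_h|\le C|B(x)||x|^{-1/2}$ in the sector $|\arg x|\le\pi/4$.

Let $\varphi=1/x+(G_h-\frac12)/(x+1)$. No $a_l$ equals 1, so $\varphi$ is a sum of at most $2h^2+2$ fractions $w_l/(x+c_l)$. The error $E=f-\varphi=(G-G_h)/(x+1)$ satisfies

$$|xE(x)|\le C|B(x)|\min(|x|,|x|^{-1})^{1/2}\tag{12}$$

in the sector.

If $e^{-h}\le|x|\le e^h$, at least $h$ of the points satisfy $|\log(a_l/|x|)|\le1$. By compactness, their factors in $B$ have modulus bounded by an absolute constant less than 1. The other factors have modulus at most 1, so $|B(x)|\le e^{-ch}$.

Consequently, (12) gives $|xE(x)|\le Ce^{-ch}$ in the whole sector, and $\int_0^\infty|E|\le Ce^{-ch}$. For $x>0$, Cauchy's estimate on the disc of radius $x/2$ gives $|E'(x)|\le Ce^{-ch}/x^2$. By (6), $|\nabla E|\le Ce^{-ch}u$. Now apply (8) and (9), with the largest $h$ such that $2h^2+2\le M$.

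(b) Put $\varphi=\sum_lw_l/(x+c_l)$. Take one binary variable with hyperparameters $(x,\xi)$ and one record in the first cell. Use (7), divide by $\xi$, and let $\xi\to0$. This gives

$$|xu(x)-x\nabla\varphi(x)|\le\varepsilon xu(x)\le\varepsilon\qquad(x>0).$$

Let $\sigma(x)=\prod_l(x+c_l)(x+c_l+1)$ and $V(x)=\sigma(x)^2\sigma(-x)^2$. Then $V$ is even and nonnegative, and $xV\nabla\varphi$ is a polynomial of degree at most $8M$.

Put $K=8M+2$. For distinct positive nodes $y_1,\dots,y_K$, let $\omega(t)=\prod_i(y_i+t)$. The divided difference on these nodes annihilates polynomials of degree at most $8M$. It therefore sends $V(x)/(x+t)$ to $(-1)^{K-1}V(t)/\omega(t)$. Applying it to $xV(u-\nabla\varphi)$ and using (6), we obtain

$$\int_0^1\frac{tV(t)}{\omega(t)}\,dt\le\varepsilon\sum_i\frac{V(y_i)}{\prod_{j\ne i}|y_i-y_j|}.\tag{13}$$

Choose $y_i=e^{-(i-s)/\sqrt K}$ with $s\in[0,1]$, and write $\omega_s$ for $\omega$. Then $\omega_0\le\omega_s\le e^{\sqrt K}\omega_0$ on $[0,1]$, and

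$$\prod_{j\ne i}\frac{y_i+y_j}{|y_i-y_j|}\le\exp\Big(2\sqrt K\int_0^\infty\log\coth\frac t2\,dt\Big)\le e^{C\sqrt K}.$$

With $I=\int_0^1tV/\omega_0\,dt>0$, inequality (13) yields

$$I\le\varepsilon e^{C\sqrt K}\sum_i\frac{y_iV(y_i)}{\omega_0(y_i)}.$$

The integral of the last sum over $s\in[0,1]$ is $\sqrt K\int_{e^{-\sqrt K}}^1V/\omega_0\,dt\le\sqrt Ke^{\sqrt K}I$. Cancelling $I$ proves (b). □

Ueno observed that his approximate penalty decreases with the ESS. The exact penalty has a stronger property. The method of proof is the one used for multinomial probabilities by Ouimet (2018).

**Proposition 1** *Let $\alpha_{ijk}=\alpha p_{ijk}$ with fixed $p_{ijk}>0$. Then $(-1)^m\,d^mP/d\alpha^m>0$ for all $m\ge0$ and $\alpha>0$.*

**Proof 4** Binet's formula states that $f(x)=\int_0^\infty e^{-xt}\kappa(t)\,dt$, where $\kappa(t)=(1-e^{-t})^{-1}-t^{-1}$ increases strictly from $1/2$ to 1. With $p_{ij}=\sum_kp_{ijk}$, it follows that

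$$P=\sum_{i,j}\int_0^\infty e^{-\alpha s}\Big[\sum_k\big(1-e^{-sn_{ijk}/p_{ijk}}\big)\kappa\Big(\frac s{p_{ijk}}\Big)-\big(1-e^{-sn_{ij}/p_{ij}}\big)\kappa\Big(\frac s{p_{ij}}\Big)\Big]\frac{ds}s.$$

In a nonempty row, some $k$ has $n_{ijk}/p_{ijk}\ge n_{ij}/p_{ij}$. Since $p_{ijk}<p_{ij}$, that term alone exceeds the subtracted one. The bracket is thus positive, and we may differentiate under the integral. □

## 4 ANALYSES OF BDeu AS THE ESS VARIES

This section shows that a monotone penalty does not make the learned structure monotone.

For a set $V$ of variables with $q_V$ joint states $v$ and counts $n(v)$, put

$$S_V(\alpha)=\sum_v\sum_{t=0}^{n(v)-1}\log\Big(1+\frac{tq_V}\alpha\Big).$$

The empty set has one state, with count $n$. For BDeu, (1) becomes

$$\log p(\mathbf X\mid g)=\sum_i\big(S_{\Pi_i\cup\{x_i\}}-S_{\Pi_i}-n\log r_i\big).\tag{14}$$

We first use Theorem 1 to evaluate (14) up to $o(1)$ when the ratio $\alpha/n$ is fixed. Let $Z$ be a set of variables whose $q$ joint states $z$ we call *contexts*. Let $Y$ be a disjoint set of binary variables, coded by $\pm1$. For $A\subseteq Y$, let $\chi_A$ be the product of the variables in $A$.

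Fix numbers $m_z>0$ with mean $\bar m$, and reals $b_{A,z}$ for nonempty $A\subseteq Y$. Put $L=n/(q\bar m)$. A sequence of datasets *has limit $(m,b)$* if, as $n\to\infty$,

$$\frac{n(z)}L\to m_z,\qquad\frac1{\sqrt L}\sum_yn(z,y)\chi_A(y)\to b_{A,z}.\tag{15}$$

Every $(m,b)$ is such a limit: round the numbers $2^{-|Y|}(Lm_z+\sqrt L\sum_Ab_{A,z}\chi_A(y))$ to integers with total $n$.

For $B\subseteq Z$, a *$B$-pool* is the set of all contexts with given values on $B$. Summing over the $B$-pools $I$, define

$$G_{A,B}(\lambda)=\frac12\sum_I\left[\frac{(\sum_{z\in I}b_{A,z})^2}{\sum_{z\in I}(m_z+\lambda)}-\log\Big(1+\frac{\sum_{z\in I}m_z}{|I|\lambda}\Big)\right].\tag{16}$$

**Corollary 2** *Suppose the datasets have limit $(m,b)$. Let $\alpha=\rho n$ with fixed $\rho>0$, and put $\lambda=\rho\bar m$. For $B\subseteq Z$ and $W\subseteq Y$,*

$$S_{B\cup W}-S_B\to\sum_{\emptyset\ne A\subseteq W}G_{A,B}(\lambda).$$

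**Proof 5** Assume $W\ne\emptyset$. Regard $W$ as one variable with $r=2^{|W|}$ states and parents $B$. Its local log-score is $S_{B\cup W}-S_B-n\log r$, and its rows are the $B$-pools.

In row $I$, the sum of count and hyperparameter is $\mu=L(\sum_{z\in I}(m_z+\lambda)+o(1))$. Also $\hat\theta_k=(1+\delta_k)/r$, where $\sum_k\delta_k=0$ and

$$\delta_k=\frac{\sqrt L}\mu\Big(\sum_{\emptyset\ne A\subseteq W}\chi_A(k)\sum_{z\in I}b_{A,z}+o(1)\Big).$$

After its share of $-n\log r$ is removed, the row contributes

$$\frac\mu r\sum_k(1+\delta_k)\log(1+\delta_k)=\frac\mu{2r}\sum_k\delta_k^2+o(1)$$

to the entropy terms. Orthogonality of the $\chi_A$ gives the quadratic terms of (16). By (3) and (5), the penalty of the row tends to $\frac{r-1}2\log(1+\sum_{z\in I}m_z/(|I|\lambda))$. There are $r-1$ sets $A$, so this gives the logarithmic terms. □

The next lemma makes fit and penalty balance exactly at prescribed ratios.

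**Lemma 1** *Let $T\ge1$, $\beta>0$ and $0<\rho_1<\dots<\rho_{2T}$. There are distinct $m_1,\dots,m_T\in(0,1)$ and $w_1,\dots,w_T>0$ with the following property. With $\bar m=(\beta+\sum_jm_j)/(\beta+T)$, the function*

$$F(\lambda)=\sum_{j=1}^T\Big[\frac{w_j}{m_j+\lambda}-\log\Big(1+\frac{m_j}\lambda\Big)\Big]-\beta\log\Big(1+\frac1\lambda\Big)$$

*has the sign of $-\prod_t(\rho_t\bar m-\lambda)$ for every $\lambda>0$.*

**Proof 6** For $0\le m_1\le\dots\le m_T\le1$, let $\mu$ be the measure on $[0,1]$ with density $\beta+\#\{j:m_j>y\}$. Let $\Omega(y)=\prod_t(y+\rho_t\bar m)$.

The $T$-point Gauss rule for $d\mu/\Omega$ has distinct nodes in $(0,1)$ and positive weights $\gamma_j$, and is exact up to degree $2T-1$. Its ordered nodes depend continuously on the moments, and hence on $(m_j)$. By Brouwer's fixed point theorem, we can choose $(m_j)$ so that the nodes are the $m_j$ themselves.

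Put $w_j=\gamma_j\Omega(m_j)$ and $\pi(y)=\prod_j(y-m_j)$. Apply the rule to the polynomial

$$\frac{\Omega(y)-\Omega(-\lambda)\pi(y)^2/\pi(-\lambda)^2}{y+\lambda}.$$

This gives

$$F(\lambda)=\sum_j\frac{w_j}{m_j+\lambda}-\int\frac{d\mu}{y+\lambda}=-\frac{\Omega(-\lambda)}{\pi(-\lambda)^2}\int\frac{\pi(y)^2\,d\mu}{\Omega(y)(y+\lambda)},$$

and the last integral is positive. □

Consider adding an arc $x\to y$ when the other parents $Z$ of $y$ have $q$ joint states. By (14), the log-Bayes factor is

$$\Delta(\alpha)=S_{Z\cup\{x,y\}}-S_{Z\cup\{x\}}-S_{Z\cup\{y\}}+S_Z.$$

**Theorem 3** *(a) Take at most $h$ sets $V$ whose union has $Q$ joint states, and reals $a_V$ with sum zero. For every dataset, $\sum_Va_VS_V$ either vanishes identically or has fewer than $(h+1)Q$ zeros on $(0,\infty)$. In particular, $\Delta$ changes sign fewer than $5qr_xr_y$ times.*

*(b) If $x,y$ are binary and $q\ge2$, then for every sufficiently large $n$ there is a dataset on which $\Delta$ changes sign at least $2q-2$ times.*

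For binary variables, the maximum number of sign changes therefore lies between $2q-2$ and $20q$.

Part (a) uses the following classical fact. The Laplace transform of a nonzero bounded continuous function with $m$ sign changes has at most $m$ zeros on $(0,\infty)$ (Pólya and Szegő, 1976, Part V). Levin and Reeds (1977) used variation diminishing of this kind to prove Good's conjecture on the unimodality of a single Dirichlet-multinomial likelihood.

**Proof 7** (a) We have $\log(1+b/\alpha)=\int_0^\infty e^{-\alpha s}(1-e^{-bs})\,ds/s$. Each $S_V$ has $n$ terms and $\sum a_V=0$, so

$$\sum_Va_VS_V=\int_0^\infty e^{-\alpha s}K(e^{-s})\frac{ds}s,\qquad K(\xi)=-\sum_Va_V\sum_v\sum_{t<n(v)}\xi^{tq_V}.$$

As $K(1)=0$, the function $K(e^{-s})/s$ is bounded. Summing the geometric series gives

$$(1-\xi^Q)K(\xi)=\sum_Va_V\sum_v\big(\xi^{q_Vn(v)}-1\big)\sum_{l=0}^{Q/q_V-1}\xi^{lq_V}.$$

Apart from $1,\xi,\dots,\xi^{Q-1}$, each $V$ contributes at most $Q$ monomials. By Descartes' rule, a nonzero $K$ has fewer than $(h+1)Q$ positive zeros. The quoted fact finishes the argument.

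(b) Apply Lemma 1 with $T=q-1$ and $\beta=1$. Give the contexts the masses $m_1,\dots,m_T,1$ and the coefficients $b_{\{x,y\},z}=\sqrt{w_1},\dots,\sqrt{w_T},0$. By Corollary 2, $\Delta(\rho n)\to F(\rho\bar m)/2$. For large $n$, the signs therefore alternate at $2q-1$ fixed ratios interlacing the $\rho_t$. □

We turn to the global optimum. For a structure $g$ on $Y$, let $g^+$ consist of $g$, a complete acyclic graph on $Z$, and all arcs from $Z$ to $Y$.

**Theorem 4** *Let $0<\rho_1<\dots<\rho_T$. There is an integer $k\le C(\rho_1)\log(2T)$, with $C(\rho_1)$ depending only on $\rho_1$, for which the following holds. Let $g_1,\dots,g_T$ be any structures on a set $Y$ of binary variables, and let $Z$ consist of $k$ further binary variables. For every sufficiently large $n$, there is a dataset such that, for all $t$, the MAP structures under BDeu with $\alpha=\rho_tn$ are exactly those Markov equivalent to $g_t^+$.*

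*Moreover, an i.i.d. sample from a suitable fixed positive distribution has this property with probability bounded away from zero as $n\to\infty$.*

The proof uses the characteristic imset of Studený, Hemmecke, and Lindner (2010). It is defined by $c_g(A)=1$ if some member of $A$ is a child of all the others, and $c_g(A)=0$ otherwise. Step 1 adapts the "tribes" construction of Ben-Or and Linial (1985).

**Proof 8** By extending the lists, we may assume that $T=2^h$ with $h\ge1$, and that ratios $\rho_1<\dots<\rho_{2T}$ are given. Below, $t\le T$.

*Step 1: types of contexts.* Let $d$ be the least integer with $2^d\ge2+3/\rho_1$. Put $v=2d+3$ and $J=2^{v-2}$. Divide $k=J(v+h)$ bits into $J$ blocks of length $v+h$, and put $q=2^k$.

A block is *active* if its first $v$ bits are zero. A context has *type* $j\in\{1,\dots,T\}$ if exactly one block is active and the last $h$ bits of that block encode $j$. All other contexts are *untyped*. The types are equally frequent, and together occupy a fraction $\theta\in(0,1/4]$ of the contexts.

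For $D\subseteq Z$, call a typed context *$D$-pure* if no change of the bits in $D$ alters its type. We claim that if $|D|\le d$, then at least $3/4$ of the contexts of each type are $D$-pure.

Indeed, choose a context of a given type uniformly. It is pure unless $D$ meets the active block, or the first $v$ bits of another block vanish outside $D$. These events have total probability at most $d/J+d2^{d-v}<1/4$.

*Step 2: balancing the contexts.* Apply Lemma 1 with $\beta=T(1-\theta)/\theta$. Set $(m_z,b_z)=(m_j,\sqrt{w_j})$ on type $j$, and $(m_z,b_z)=(1,0)$ on untyped contexts. The mean of the $m_z$ is the $\bar m$ of the lemma, and $\bar m\ge3/4$. Put $\lambda_t=\rho_t\bar m$, and put $b_{A,z}=b_z$ for $|A|\ge2$. Then $G_{A,Z}(\lambda_t)=0$.

We claim that

$$G_{A,B}(\lambda_t)>0\qquad(B\subsetneq Z,\ |A|\ge2).\tag{17}$$

Write $\lambda=\lambda_t$ and $\ell=\log(1+1/\lambda)$, and let $s\ge2$ be the size of a $B$-pool. The logarithms in (16) sum to at most $q\ell/s$. Since $G_{A,Z}(\lambda)=0$,

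$$\sum_z\frac{b_z^2}{m_z+\lambda}=\sum_z\log\Big(1+\frac{m_z}\lambda\Big)\ge\frac34q\ell.$$

For $|D|\le d$, the $D$-pure contexts thus contribute at least $\frac9{16}q\ell$ to the left side.

If $s\le2^d$, take $D=Z\setminus B$. A pool of pure contexts has quadratic term $\sum_{z\in I}b_z^2/(m_z+\lambda)$. The quadratic terms therefore sum to at least $\frac9{16}q\ell>q\ell/s$.

If $s>2^d$, take $D\subseteq Z\setminus B$ with $|D|=d$. All $b_z$ are nonnegative, so

$$\Big(\sum_{z\in I}b_z\Big)^2\ge2^d\sum_{z\in I,\ z\ D\text{-pure}}b_z^2.$$

Each denominator in (16) is at most $s(1+\lambda)\le s(1+1/\lambda)(m_z+\lambda)$, for any $z$. Also $2^d\ge2(1+1/\lambda)$, since $\lambda\ge3\rho_1/4$. The quadratic terms therefore sum to at least $\frac98q\ell/s$. This proves (17).

*Step 3: prescribing signs.* The vector $(G_{A,Z}(\lambda_t))_{t\le T}$ is affine in $(w_j)$. Its linear part is a positive multiple of the invertible Cauchy matrix $(1/(m_j+\lambda_t))$. Perturbing the $w_j$ slightly, separately for each $A$ with $|A|\ge2$, we can keep (17) and obtain

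$$G_{A,Z}(\lambda_t)>0\ \text{ if }c_{g_t}(A)=1,\qquad G_{A,Z}(\lambda_t)<0\ \text{ if }c_{g_t}(A)=0.\tag{18}$$

Next perturb the $m_z$ slightly, updating $\lambda_t=\rho_t\bar m$ and keeping (17) and (18). We arrange that, for every $t$, the distribution proportional to $(m_z+\lambda_t)_z$ factorizes according to no incomplete graph on $Z$. This is possible because each such factorization imposes a nontrivial homogeneous polynomial equation, and $m\mapsto(m_z+\rho_t\bar m)_z$ is an invertible linear map.

Finally, fix a context $z^*$. For singletons $A$, put $b_{A,z^*}=M$ and $b_{A,z}=0$ otherwise, with $M$ to be chosen large.

*Step 4: comparing all structures.* Take datasets with limit $(m,b)$. Fix $t$ and omit the argument $\lambda_t$. Let $g$ be a structure on $Z\cup Y$, with induced subgraph $g_Z$ on $Z$. By (14) and Corollary 2,

$$\log p(\mathbf X\mid g)=\log p(\mathbf X_Z\mid g_Z)-n|Y|\log2+\sum_{\emptyset\ne A\subseteq Y}\Phi_A(g)+o(1),\tag{19}$$

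where $\Phi_A(g)$ collects the terms $G_{A,B}$.

Consider the first term of (19). Its penalty is bounded, by Theorem 1, and $\mathcal H(g_Z,\alpha)=\alpha k\log2$. If $g_Z$ is incomplete, Step 3 shows that the limit of $\mathcal H(g_Z,\alpha,\mathbf X_Z)/(n+\alpha)$ strictly exceeds its value for a complete graph. Such a structure loses an amount of order $n$. For all complete $g_Z$, the first term has the same value.

Assume therefore that $g_Z$ is complete, with variable order $\zeta_1,\dots,\zeta_k$. Put $B_l=\{\zeta_1,\dots,\zeta_l\}$. Then

$$\Phi_A(g)=\sum_{i:\ x_i\in A\subseteq\Pi_i\cup\{x_i\}}G_{A,\Pi_i\cap Z}+\sum_{l:\ A\subseteq\Pi(\zeta_l)}\big(G_{A,B_l}-G_{A,B_{l-1}}\big).\tag{20}$$

By acyclicity, the first sum has at most one term.

For $x_i\in Y$, let $l(i)$ be the largest $l\ge0$ such that $B_l$ contains no child of $x_i$. Acyclicity gives $\Pi_i\cap Z\subseteq B_{l(i)}$. Call $g$ *regular* if, for every $i$, we have $\Pi_i\cap Z=B_{l(i)}$ and all later $\zeta_l$ are children of $x_i$. The structure $g_t^+$ is regular.

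For a singleton $A$, the coefficient of $M^2$ in $G_{A,B}$ is

$$a(B)=\Big(2\sum_{z\in I}(m_z+\lambda_t)\Big)^{-1},$$

where $I$ is the $B$-pool of $z^*$. It increases strictly with $B$. By (20), the coefficient of $M^2$ in $\sum_A\Phi_A(g)$ is at most $|Y|a(Z)$, with equality exactly when $g$ is regular. Fix $M$ so large that, for every $t$, each irregular $g$ has a smaller value of $\sum_A\Phi_A$ than $g_t^+$.

Now let $g$ be regular. For singletons, (20) telescopes to $G_{A,Z}$. For $|A|\ge2$, put $l(A)=\max_{x_i\in A}l(i)$. An arc $x_j\to x_i$ forces $l(j)\le l(i)$, since otherwise $x_i\to\zeta_{l(j)}\to x_j$ closes a cycle. Hence (20) becomes

$$\Phi_A(g)=G_{A,Z}-(1-c_g(A))\,G_{A,B_{l(A)}}.$$

By (17) and (18), this is at most $\max(G_{A,Z},0)$. Equality holds exactly when $c_g(A)=c_{g_t}(A)$ and, if this common value is zero, $l(A)=k$.

The structure $g_t^+$ attains equality for all $A$. Conversely, suppose $g$ does. Pairs $A$ show that $g$ has the skeleton of $g_t^+$, and that nonadjacent members of $Y$ have no common child in $Z$. Triples show that it has the same v-structures within $Y$. Each variable of $Z$ is adjacent to all others, so there are no further v-structures. Thus $g$ is Markov equivalent to $g_t^+$.

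There are finitely many pairs $(g,t)$, so (19) proves the first assertion.

*Step 5: random samples.* With $m$ fixed, the strict inequalities between the sums $\sum_A\Phi_A$ persist on a nonempty open set $O$ of arrays $b$. Draw $z$ with probability proportional to $m_z$, and draw the variables of $Y$ as independent fair coins.

Then $n(z)/L\to m_z$ in probability. By the central limit theorem, the second array in (15) converges in distribution to independent centered normal variables with variances $m_z$. This limit lies in $O$ with positive probability. The arrays in (15) determine all counts, so Skorokhod's representation theorem and Fatou's lemma give the second assertion. □

**Corollary 3** *Consider $N$ binary variables, with $N$ large. The maximum over all datasets of the number of changes in the set of MAP structures, as $\alpha$ ranges over $(0,\infty)$, lies between $2^{cN}$ and $2^{CN\log N}$. Here $c,C>0$ are absolute constants. There are datasets on which the number of arcs rises and falls by order $N^2$ at least $2^{cN}$ times.*

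**Proof 9** For the lower bound, use Theorem 4 with $\rho_t=t$ and with $T=2^{\Omega(N)}$ chosen so that $k\le N/2$. Alternate the empty and complete graphs on the other $N-k$ variables.

For the upper bound, there are at most $N4^N$ differences between two local scores of the same variable. By Theorem 3(a), each is identically zero or has fewer than $5\cdot2^N$ zeros. Between consecutive zeros, the best structures compatible with each variable order are fixed. Comparing one representative for each order adds fewer than $(N!)^2(4N+1)2^N$ zeros per interval. □

## 5 NUMERICAL EXAMPLES

Table 1 evaluates the closed formulas for one binary variable. The second row has an empty cell, and the third has small hyperparameters. In both rows $U$ is far from the exact penalty, whereas the penalty of Theorem 1 is within 1%.

Table 1: Exact and approximate penalties

| Hyperparameters | Counts | Exact $P$ | $\Lambda_0-\frac12\Lambda_{1/6}$ | $U$ |
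|---|---|---|---|---|
| (1, 1) | (5, 5) | 0.996 | 0.990 | 0.896 |
| (1, 1) | (1000, 0) | 0.386 | 0.383 | 1.727 |
| (0.01, 0.01) | (1, 1) | 3.932 | 3.949 | 2.308 |

With hyperparameters $(1,1)$ and counts $(n,0)$, the exact penalty tends to $2\log2-1$, while $U=\frac14\log(n+1)$ diverges.

An arc can already be lost with two binary variables. Take the counts $(6,12,0,6)$ for the states $00,01,10,11$. At $\alpha=4$, the Bayes factor for the arc is $12!\,27!/(294\cdot(19!)^2)\approx1.20$. For large $\alpha$, (14) gives $\Delta(\alpha)=-12/\alpha+O(\alpha^{-2})$, in agreement with Steck's (2008) expansion. The arc is therefore present at $\alpha=4$ and absent for all large $\alpha$.

## 6 CONCLUSIONS

We replaced the $O(1)$ term of Ueno's theorem by explicit bounds that hold for all networks, priors and datasets. Two ratio terms give the penalty to within 2.5%. With $M$ terms, the optimal relative error is $\exp(-\Theta(\sqrt M))$.

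The exact penalty is completely monotone in the ESS, yet the MAP structure can follow any prescribed sequence once a few auxiliary variables are added. This is a worst-case result, and it is compatible with the upward trend in the number of arcs seen on real data. The number of sign changes for one binary arc is determined up to a constant factor. For the whole MAP structure, the gap between $2^{\Omega(N)}$ and $2^{O(N\log N)}$ changes remains open.
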